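# HOW MUCH CAN SCORES HELP WHEN THEY CANNOT SPEED UP A VOTE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting sampled answers by their scores cannot improve plurality's error exponent when the correct answer's score distribution is a mixture of those of its leading rivals. We determine what weighting can still achieve in this case. Plurality's error is proportional to the number of leading rivals. The best weight for a large budget replaces that number by $e^H$, where $H$ is the largest entropy of a mixture that reproduces the correct distribution. The formula is accurate to within the value of one vote, and both of its constants are sharp. It holds for arbitrary score distributions and extends to nearly tied rivals, where a sum of pairwise errors becomes a weighted geometric mean. We also show that weighting removes a constant fraction of the errors if and only if at least one leading rival's score distribution differs from the correct one. This criterion has one exceptional case, which cannot be dropped: the correct answer's score is a fair coin.

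## 1 INTRODUCTION

Imagine a language model that solves a problem 34% of the time and gives each of two wrong answers 33% of the time. A verifier marks every solution high or low. The high mark goes to about 82% of correct solutions, to 98% of solutions with the first wrong answer, and to 29% of those with the second. Rewarding high marks strengthens the first rival, and rewarding low marks strengthens the second. Should the vote ignore the verifier?

This example is Population B of *When can scores improve a vote?* (Anonymous, 2026). That paper proves that a fixed positive weight can make errors decay at a faster exponential rate exactly when the correct answer's score law lies outside the convex hull of the leading rivals' laws. Population B lies inside. The paper notes that gains at finite budgets remain possible there, but does not determine them.

**What exponents miss.** A bonus that helps against one rival and hurts against another need not break even. With $N$ solutions, a bonus of order $1/N$ shifts each contest by a bounded number of votes. It leaves the exponent unchanged and multiplies each rival's chance of winning by a constant. In the example, conceding about 19 votes to the first rival gains about 63 against the second. This trade removes 14.7% of all errors at large budgets, and no weight removes 14.8%.

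**Our contribution.** We find the smallest error attainable inside the hull, over all weights, up to the effect of a single vote (Theorem 1). It is governed by the entropy of the mixtures that represent the correct score law. For generic finite score laws we also determine the remaining factor (Proposition 2).

We then ask when scores give no constant-factor gain at all. Apart from the fair-coin case, this happens exactly when *every* leading rival has the same score law as the correct answer (Theorem 2). Neither theorem assumes calibration.

## 2 Setup: pools, leading rivals, and the best weight

**The model.** We use the fixed-problem model of Anonymous (2026). A pool consists of $N$ iid pairs $(A_i,V_i)$, with answers in a finite set and scores in $[0,1]$. Answer $a$ has frequency $p_a>0$ and conditional score law $Q_a$. The correct answer $a^\star$ has frequency $p$ and score law $Q_\star$.

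The largest wrong frequency is $q$, and the wrong answers attaining it form the set $J$ of *leading rivals*. We assume $p>q$ and $p+q<1$, so there are at least two wrong answers. Put
$$\rho=\sqrt{q/p},\qquad m_0=1-p-q+2\sqrt{pq},\qquad \nu=\sqrt{pq}/m_0<\tfrac12 .$$

**Weights and errors.** A *weight* is a bounded, measurable, strictly positive function $h$ of the score. The vote returns the answer with the largest total weight, breaking ties by first occurrence. Its error probability is $e_h(N)$, and $h=1$ gives plurality. We study
$$e_{\rm opt}(N)=\inf_h e_h(N),\qquad R_N=\frac{e_{\rm opt}(N)}{e_1(N)}\le1 .$$
The weight may depend on the law and on $N$. No bound on it is imposed uniformly in $N$.

**Pairwise errors.** Let $C_a$ be the count of answer $a$. For $a\in J$, define the lead $L_a=C_{a^\star}-C_a$ and the pairwise error $\varepsilon_a=\mathbb P(L_a\le0)$. A standard local limit calculation (Section A.1) gives
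$$e_1(N)\sim\frac{1+\rho}{2}\sum_{a\in J}\varepsilon_a. \tag{1}$$
Giving the correct answer one free vote multiplies $\varepsilon_a$ by $\rho+o(1)$. In this sense $\rho$ is the value of one vote.

**Mixtures and gaps.** Let $\Lambda$ be the set of probability vectors $\lambda$ on $J$ with $\sum_a\lambda_aQ_a=Q_\star$. A *bonus* is a bounded measurable real function $b$ of the score. Its *gap* against rival $a$ is
$$g_a(b)=\int b\,dQ_\star-\int b\,dQ_a .$$
A probability vector belongs to $\Lambda$ exactly when $\sum_a\lambda_ag_a(b)=0$ for every bonus.

Theorem 1 of Anonymous (2026) states that some fixed weight has a larger error exponent than plurality if and only if $\Lambda$ is empty. In that case $R_N\to0$ exponentially. Our subject is the other case.

## 3 How much error can a weight remove?

### 3.1 A small bonus acts as a head start

In a typical erroneous pool, the correct answer and one leading rival each receive about $\nu N$ votes. The weight $1+b/(\nu N)$ therefore adds about $g_a(b)$ votes to the lead over rival $a$. Leads are integers, so this head start is rounded. When it is exactly an integer, score fluctuations matter, and we include a fine adjustment $\gamma$ to control them. Write $\Phi$ for the standard normal distribution function.

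**Proposition 1 (A specified bonus).** *Fix a bonus $b$ with gaps $g_a$. Let $\gamma_N=o(\sqrt N)$ converge to $\gamma\in[-\infty,\infty]$, and put $h_N=1+(1+\gamma_N/\sqrt N)\,b/(\nu N)$. Then*
$$\frac{e_{h_N}(N)}{e_1(N)}\longrightarrow\frac{2}{(1+\rho)|J|}\sum_{a\in J}f_a, \tag{2}$$
*where*
$$f_a=\begin{cases}\rho^{\lceil g_a\rceil},&g_a\notin\mathbb Z,\\ (1+\rho)/2,&g_a=0,\\ \rho^{g_a}\big[\rho+(1-\rho)\Phi(-\gamma g_a/\sigma_a)\big],&g_a\in\mathbb Z\setminus\{0\},\end{cases}$$
*and $\nu\sigma_a^2=\operatorname{Var}_{Q_\star}b+\operatorname{Var}_{Q_a}b+(\tfrac12-\nu)g_a^2$.*

### 3.2 Optimize over all weights

We allow the rivals to be only approximately tied. Keep the score laws fixed, and let the frequencies at budget $N$ satisfy
$$p_{a,N}=p_a+o(N^{-1/2})\quad\text{for every answer }a. \tag{3}$$
The set $J$ and the constants $\rho,m_0,\nu$ refer to the limiting frequencies. All probabilities, including $\varepsilon_a$, use the frequencies at budget $N$. Equation (1) remains valid.

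**Theorem 1 (The value of scores inside the hull).** *Assume (3) and $\Lambda\ne\varnothing$. Define*
$$\Gamma_N=\max_{\lambda\in\Lambda}\ \prod_{a:\lambda_a>0}\Big(\frac{\varepsilon_a}{\lambda_a}\Big)^{\lambda_a}.$$
*Then*
$$(\rho-o(1))\,\Gamma_N\ \le\ e_{\rm opt}(N)\ \le\ (1+o(1))\,\Gamma_N. \tag{4}$$
*In particular, for a fixed law, put $H=\max_{\lambda\in\Lambda}\sum_a\lambda_a\log(1/\lambda_a)$. Then*
$$\frac{2\rho}{1+\rho}\,\frac{e^H}{|J|}\ \le\ \liminf_N R_N\ \le\ \limsup_N R_N\ \le\ \frac{2}{1+\rho}\,\frac{e^H}{|J|}. \tag{5}$$
*For every $\rho\in(0,1)$, neither constant in (4) can be improved.*

Thus $e^H$ is the number of rivals that remain effective after the best use of the scores. It equals $|J|$ exactly when the correct score law is the plain average of the rivals' laws. It is close to one when every representing mixture puts almost all its mass on one rival. The error then falls by a factor of order $|J|$, although its exponent does not change.

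**Why entropy?** Ignoring rounding, a bonus changes $\sum_a\varepsilon_a$ into $\sum_a\varepsilon_a\rho^{g_a}$. Each $\lambda\in\Lambda$ forces $\sum_a\lambda_ag_a=0$, so no bonus can change the $\lambda$-weighted geometric mean of these terms. The best bonus makes the arithmetic–geometric mean inequality tight.

The main work is the lower bound. A general weight need not resemble a head start: it may have large variance, or place huge bonuses on score sets that shrink with $N$. Section A.3 shows that such weights gain at most one further vote.

### 3.3 Nearly tied rivals

The hull criterion is discontinuous in the law, as Anonymous (2026, Section B.10) observes. Lowering one rival's frequency by any amount removes it from $J$. Theorem 1 describes this transition.

Take two leading rivals with a unique representing mixture $(\lambda_1,\lambda_2)$, both entries positive. Let $d_N=p_{1,N}-p_{2,N}\ge0$. Up to constants, plurality's error is $\varepsilon_1+\varepsilon_2$, while the optimal error is $\varepsilon_1^{\lambda_1}\varepsilon_2^{\lambda_2}$. Equation (8) below then gives
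$$\log R_N=-\lambda_2\Big(\frac{\rho^{-1}-1}{m_0}+o(1)\Big)Nd_N+O(1).$$
The gain stays bounded while $d_N=O(1/N)$ and grows without bound when $Nd_N\to\infty$.

### 3.4 The exact constant

Suppose the scores take finitely many values. Call the law *nonresonant* if, for every nonconstant bonus $b$, the measures $Q_\star-Q_a$ with $a\in J$ and $g_a(b)\in\mathbb Z$ are linearly independent. This holds for almost every choice of score laws (Section A.4).

**Proposition 2 (Generic finite score laws).** *Fix a nonresonant law for which $Q_\star$ lies in the interior of the leading rivals' hull, relative to the simplex of score laws. Then*
$$\lim_NR_N=\frac{2}{(1+\rho)|J|}\,\inf_b\sum_{a\in J}\rho^{\lceil g_a(b)\rceil}. \tag{6}$$

**The opening example.** In Population B, the high-score fractions are $56/68$ for the correct answer and $65/66$, $19/66$ for the rivals. The unique mixture is $(601/782,\,181/782)$, so $e^H\approx1.7178$. With $\rho=\sqrt{33/34}$, Theorem 1 gives $\liminf R_N>0.8524$.

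The bonus $b=117.7\cdot\mathbf 1\{\text{high}\}$ has gaps of about $-18.99$ and $63.05$. By Proposition 1, its error ratio tends to
$$\frac{\rho^{-18}+\rho^{64}}{1+\rho}<0.8528 .$$

## 4 When is there no gain at all?

The upper bound in (5) can exceed one, so it does not decide whether any improvement is possible. That question depends on rounding.

### 4.1 What tie-breaking can achieve

The *count-first* rule chooses among the count leaders by their summed bonuses. For a bonus $b$, let $d(b)$ be the fraction of leading rivals with negative gap, counting a zero gap as one half.

**Corollary 1 (Count ties).** *For a fixed law and bonus, the ratio of count-first's error to plurality's tends to*
$$\frac{2}{1+\rho}\big[\rho+(1-\rho)d(b)\big].$$

*Proof.* Choose $t>0$ with $t\|b\|_\infty<\nu$. The weight $1+tb/(\nu N)$ changes each lead by less than one, so it implements count-first. The gaps of $tb$ lie in $(-1,1)$. Apply Proposition 1. □

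If no leading rival has law $Q_\star$, then $\min_bd(b)$ is the halfspace depth (Tukey, 1975) of $Q_\star$ among the rivals' laws. In Population B, $d(b)=1/2$ for every bonus. Breaking ties with a fixed bonus therefore gains nothing there in the limit.

### 4.2 The exact criterion

Call a score law a *fair coin* if it is uniform on two points.

**Theorem 2 (Existence of a constant-factor gain).** *Fix the law.*

1. *If $Q_a=Q_\star$ for every $a\in J$, then $R_N\to1$.*
2. *If $Q_a\ne Q_\star$ for some $a\in J$, and $Q_\star$ is not a fair coin, then $\limsup R_N<1$.*
3. *If $Q_\star$ is a fair coin and there are exactly two leading rivals, whose laws are distinct and average to $Q_\star$, then $R_N\to1$.*

Improving the exponent requires separating the correct answer from all leading rivals at once. Outside the fair-coin case, removing a constant fraction of the errors requires only a difference from one of them.

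**Why a fair coin?** The hardest case consists of two rivals placed symmetrically about $Q_\star$. Every bonus gives them opposite gaps, so its means offer no profitable trade. Its variances usually do.

Set the gaps just short of $+1$ and $-1$, with the positive gap against the rival whose bonus has the larger variance. Fluctuations then overturn that rival's one-vote lead far more often than they cost the correct answer its one-vote lead over the other rival. This fails only if the two variances agree for every bonus, which forces $Q_\star$ to be a fair coin. Section A.5 gives the proof.

## 5 Related Work

**Scores and error exponents.** The model, the hull criterion and Population B are due to Anonymous (2026). That paper also shows that count-first does not lose accuracy when the correct bonus law stochastically dominates every rival's, and represents this rule by a bonus of order $1/N$. We allow bonuses of that order to overturn leads, and prove them optimal to within one vote.

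Log-odds weights are optimal in the classical jury model (Nitzan & Paroush, 1982). Berend & Kontorovich (2014) and Gao et al. (2016) study the associated error rates. Kuang et al. (2026) derive score weights under a symmetric model of wrong answers. Manfredi (2026) compares noisy weights with equal votes for two alternatives. These analyses do not address the trade between rivals with different score laws that drives Theorem 1.

**Unweighted votes and ties.** Self-consistency is due to Wang et al. (2023). Cordero-Encinar & Duncan (2025) give error guarantees for it, and Li & Li (2026) study how competition among wrong answers affects finite budgets. Breaking ties by summed confidence appears in Kokkinos & Margaritis (2014).

**Tools.** Our count estimates use the tilting and local limit method of Bahadur & Ranga Rao (1960), and we do not claim (1) as new. Lemma 2 is an instance of geometric programming duality (Duffin et al., 1967), with a bound on the size of the optimizer. The lower bound uses the inequality of Harris (1960): increasing events of independent real variables are positively correlated.

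## 6 Discussion and Limitations

Three features of the same configuration of score laws answer three different questions. Hull membership decides whether the exponent can improve. Halfspace depth gives the value of breaking ties with a fixed bonus. Mixture entropy gives the value of arbitrary weights.

Like the hull criterion, these results concern a known law and large budgets. They do not show how to learn a weight or identify the first budget at which it helps. The gain in Theorem 2 can be very small. We determine the exact limit of $R_N$ only in the cases stated, and we do not classify every fair-coin configuration.

## A Proofs

**Reading guide.** Section A.1 estimates the counts and proves Proposition 1. Sections A.2 and A.3 prove (4). This implies (5), because the $\varepsilon_a$ are equal for a fixed law. Section A.4 proves Proposition 2 and the sharpness claim, and Section A.5 proves Theorem 2.

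Write $W_a$ for the total weight of answer $a$. Let $B_a$ be the event that $W_a>W_{a^\star}$, or that these totals are equal and $a$ occurs before $a^\star$. The error event is $\bigcup_{a\ne a^\star}B_a$.

For $a\in J$, let $E_a$ be the event that $C_{a^\star}$ and $C_a$ both exceed every other count. The events $E_a$ are disjoint.

### A.1 Counts near a tie

Let $w_N$ be the normal density with mean $\nu N$ and variance $\nu(\tfrac12-\nu)N$.

**Lemma 1.** *Assume (3). Fix $a\in J$, $M>0$ and a sequence $r_N=o(\sqrt N)$. Uniformly over integers $|k|\le r_N$ and $|n-\nu N|\le M\sqrt N$,*
$$\mathbb P(C_{a^\star}=n,\ L_a=k,\ E_a)\sim(1-\rho)\,\varepsilon_a\,\rho^{-k}\,w_N(n). \tag{7}$$
*In the same range, $\mathbb P(L_a=k)\sim(1-\rho)\varepsilon_a\rho^{-k}$ and $\mathbb P(L_a\le k)\sim\varepsilon_a\rho^{-k}$. Moreover, $\varepsilon_a=m_0^Ne^{o(\sqrt N)}$.*

*Proof.* Replace the frequencies of $a^\star$ and $a$ by their geometric mean, and divide all frequencies by the new total $m_{a,N}$. Keep the score laws. Call the resulting law of the pool $\widetilde{\mathbb P}$. With $\rho_{a,N}=\sqrt{p_{a,N}/p_{a^\star,N}}$,
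$$d\mathbb P/d\widetilde{\mathbb P}=m_{a,N}^N\,\rho_{a,N}^{-L_a}.$$
Let $\nu_{a,N}$ be the common tilted frequency of the two answers. The numbers $m_{a,N},\rho_{a,N},\nu_{a,N}$ differ from $m_0,\rho,\nu$ by $o(N^{-1/2})$. In particular, $\rho_{a,N}^{-k}\sim\rho^{-k}$ in the stated range.

Under the tilt, $L_a$ and $(C_{a^\star}+C_a)/2$ are uncorrelated. Their variances are asymptotic to $2\nu N$ and $\nu(\frac12-\nu)N$. The multinomial local limit theorem gives
$$\widetilde{\mathbb P}(C_{a^\star}=n,\ L_a=k)\sim(4\pi\nu N)^{-1/2}w_N(n).$$
The steps of $L_a$ take the values $-1,0,1$ with probabilities bounded away from zero. The one-dimensional local limit theorem therefore gives $\widetilde{\mathbb P}(L_a=k)\le(1+o(1))(4\pi\nu N)^{-1/2}$ for all $k$, with asymptotic equality for $k=o(\sqrt N)$. Summing a geometric series,
$$\varepsilon_a\sim\frac{m_{a,N}^N}{(1-\rho)\sqrt{4\pi\nu N}}. \tag{8}$$
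Every other answer has tilted frequency at most $q/m_0+o(1)$, and $q/m_0<\nu$. Hence $\widetilde{\mathbb P}(E_a^c)$ is exponentially small. Changing measure proves all the claims. □

**Nonleading rivals.** If $\|h_N-1\|_\infty\to0$, then $B_a$ implies $C_{a^\star}-C_a\le o(N)$. For a wrong answer $a\notin J$, Chernoff's bound gives
$$\mathbb P(B_a)\le\big(1-p-p_a+2\sqrt{pp_a}+o(1)\big)^N .$$
The base is smaller than $m_0$, so these rivals are negligible for such weights.

For plurality and $a\in J$, the event $B_a$ holds at negative leads and has conditional probability one half at lead zero. Lemma 1 gives $\mathbb P(B_a)\sim\mathbb P(B_a\cap E_a)\sim\frac{1+\rho}2\varepsilon_a$. A union bound and the disjointness of the $E_a$ prove (1).

**Proof of Proposition 1.** For $a\in J$, put
$$X=\frac1{\nu N}\sum_{i=1}^Nb(V_i)\big(\mathbf 1\{A_i=a^\star\}-\mathbf 1\{A_i=a\}\big). \tag{9}$$
Then $W_{a^\star}-W_a=L_a+(1+\gamma_N/\sqrt N)X$.

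Condition on $L_a=k$ for a fixed $k$. By Lemma 1, $E_a$ has probability tending to one, and $(C_{a^\star}-\nu N)/\sqrt N$ is asymptotically centered normal with variance $\nu(\frac12-\nu)$. Given the answers, the scores are independent with their conditional laws. The central limit theorem therefore gives
$$\sqrt N\,(X-g_a)\Rightarrow\mathcal N(0,\sigma_a^2).$$

The conditional probability of $B_a$ tends to one if $k<-g_a$ and to zero if $k>-g_a$. If $k=-g_a\neq0$, it tends to $\Phi(-\gamma g_a/\sigma_a)$. If $k=g_a=0$, it tends to one half. This follows from the central limit theorem when $\sigma_a>0$, and from first-occurrence tie-breaking when $\sigma_a=0$.

Now sum against $(1-\rho)\rho^{-k}$. Only boundedly many positive leads contribute, since $|X|\le\|b\|_\infty/\nu$. Lemma 1 controls the negative tail. We obtain
$$\mathbb P(B_a)\sim\mathbb P(B_a\cap E_a)\sim f_a\varepsilon_a. \tag{10}$$
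Summing over rivals and using (1) proves (2). □

### A.2 The upper bound

By Lemma 1,
$$D_N=1+\max_{a,a'\in J}\log(\varepsilon_a/\varepsilon_{a'})=o(\sqrt N).$$
From now on, fix $r_N$ with $D_N=o(r_N)$ and $r_N=o(\sqrt N)$. Let $J_0$ be the union of the supports of the members of $\Lambda$. By convexity, some $\lambda^0\in\Lambda$ has support $J_0$.

**Lemma 2.** *Every bonus satisfies*
$$\sum_{a\in J_0}\varepsilon_a\rho^{g_a(b)}\ge\Gamma_N, \tag{11}$$
*and $\min_{a\in J}\varepsilon_a\le\Gamma_N\le\sum_{a\in J}\varepsilon_a$. There are bonuses with $\|b_N\|_\infty=o(\sqrt N)$ such that $\sum_{a\in J}\varepsilon_a\rho^{g_a(b_N)}\sim\Gamma_N$.*

*Proof.* For $\lambda\in\Lambda$, the weighted arithmetic–geometric mean inequality gives
$$\sum_{a\in J_0}\varepsilon_a\rho^{g_a}\ge\prod_{a:\lambda_a>0}\Big(\frac{\varepsilon_a\rho^{g_a}}{\lambda_a}\Big)^{\lambda_a}=\prod_{a:\lambda_a>0}\Big(\frac{\varepsilon_a}{\lambda_a}\Big)^{\lambda_a}.$$
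This proves (11). Taking $b=0$ bounds $\Gamma_N$ above, and the lower bound is immediate from its definition.

The gap vectors form a subspace $\mathcal G\subseteq\mathbb R^J$. On its projection to $\mathbb R^{J_0}$, the identity $\lambda^0\cdot g=0$ implies $\max_a(-g_a)\ge c\max_a|g_a|$ for a constant $c>0$. The left side of (11) therefore attains its minimum on this projection. Comparison with $g=0$ shows that the minimizer has norm $O(D_N)$. A fixed linear right inverse lifts it to a bonus $b_N'$ of norm $O(D_N)$.

At the minimizer, the probability vector on $J_0$ proportional to $\varepsilon_a\rho^{g_a}$ is orthogonal to $\mathcal G$. It thus belongs to $\Lambda$ and gives equality in the display. Hence the minimum is $\Gamma_N$.

For $a\in J\setminus J_0$, no nonnegative vector orthogonal to $\mathcal G$ is positive at $a$. Farkas' lemma then supplies a nonnegative vector in $\mathcal G$ that is positive at $a$. Summing gives a bonus $b^0$ whose gaps are nonnegative, and positive outside $J_0$. They vanish on $J_0$ because $\lambda^0\cdot g(b^0)=0$.

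Take $b_N=b_N'+r_Nb^0$. Its terms in $J_0$ sum to $\Gamma_N$, and each remaining term is $o(\min_a\varepsilon_a)$. □

Use the weight $h_N=1+b_N/(\nu N)$, which is positive for large $N$. Fix $a\in J$, write $g=g_a(b_N)$, and define $X$ by (9) with $b_N$.

Under $\widetilde{\mathbb P}$, the variable $X$ is a sum of $N$ iid terms bounded by $o(N^{-1/2})$. Its mean is $g\nu_{a,N}/\nu=g+o(1)$. For fixed $u>0$, Hoeffding's lemma gives $\widetilde{\mathbb E}e^{-uX}\le e^{-ug+o(1)}$.

Tilting again by $e^{-uX}$ keeps the draws iid, and both answer frequencies still tend to $\nu$. The local limit bound thus gives, for large $N$ and all $k$,
$$\widetilde{\mathbb P}(L_a=k,\ X\le-k)\le\widetilde{\mathbb E}\big[e^{-u(X+k)};\,L_a=k\big]\le CN^{-1/2}e^{-u(k+g)},$$
where $C$ does not depend on $u$. Fix $\eta>0$. Changing measure and using (8),
$$\mathbb P(B_a,\ L_a>-g+\eta)\le C'\varepsilon_a\rho^g\sum_{k:\,k+g>\eta}\big(e^{-u}/\rho_{a,N}\big)^{k+g}.$$
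Letting $N\to\infty$ and then $u\to\infty$ shows that the left side is $o(\varepsilon_a\rho^g)$.

Lemma 1 also gives $\mathbb P(L_a\le-g+\eta)\le(1+o(1))\varepsilon_a\rho^{g-\eta}$. Since $\eta$ is arbitrary, $\mathbb P(B_a)\le(1+o(1))\varepsilon_a\rho^g$. A union bound and Lemma 2 prove the upper bound in (4). □

### A.3 The lower bound for arbitrary weights

Let $(V_i^\star)$ and $(V_i^a)$ be independent iid sequences with laws $Q_\star$ and $Q_a$. For a weight $h$ and a count $n$, put
$$\beta_a(k)=\mathbb P\Big(\sum_{i\le n-k}h(V_i^a)>\sum_{i\le n}h(V_i^\star)\Big),\qquad T_N(h,n)=(1-\rho)\sum_{a\in J}\varepsilon_a\sum_{|k|\le r_N}\rho^{-k}\beta_a(k).$$
The events in (7) are disjoint, so
$$e_h(N)\ge(1-o(1))\sum_{|n-\nu N|\le M\sqrt N}w_N(n)\,T_N(h,n). \tag{12}$$
The $o(1)$ does not depend on $h$. The next lemma covers arbitrary sequences, so it holds uniformly over $h$ and over the counts in (12). Letting $M\to\infty$ then proves the lower bound in (4).

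**Lemma 3.** *For any weights $h_N$ and counts $n_N\sim\nu N$, we have $\liminf T_N(h_N,n_N)/\Gamma_N\ge\rho$.*

*Proof.* Pass to a subsequence attaining the lower limit, which we may assume finite. We take further subsequences freely and suppress $N$.

Put $\kappa=1/\min_{a\in J_0}\lambda_a^0$, so that $Q_a\le\kappa Q_\star$ for $a\in J_0$. Only rivals in $J_0$ are used below. Fix $0<\delta<1/(3\kappa)$.

*Step 1: truncate at the scale of the fluctuations.* Rescale $h$ so that $1$ is a median under $Q_\star$. Let $s\ge1$ be the smallest number with
$$n\int\min\{1,(h-1)^2/s^2\}\,dQ_\star\le\delta .$$
Let $y$ be $(h-1)/s$ clipped to $[-1,1]$. Define $g_a=g_a(nsy)$ and
$$Z_a(k)=\sum_{i\le n}y(V_i^\star)-\sum_{i\le n-k}y(V_i^a)-g_a/s .$$
The variable $Z_a(0)$ is centered and has variance at most $(1+\kappa)\delta$. Its independent summands are uniformly bounded, so its fourth moment is bounded too. Along a subsequence, it converges in law, together with its first two moments, to a centered variable $Z_a$.

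For $|k|\le r_N$,
$$\mathbb E\big(Z_a(k)-Z_a(0)\big)^2\le r_N^2\kappa\delta/n\to0 .$$
Hence $Z_a(k_N)\Rightarrow Z_a$ for every sequence in this range.

We may assume $s\to s_\infty\in[1,\infty]$. If $s_\infty=\infty$, minimality gives $n\int y^2dQ_\star=\delta$ for large $N$. Zero is a median of $y$, and a mean lies within one standard deviation of any median. Thus $n\operatorname{Var}_{Q_\star}y\ge\delta/2$, and $Z_a$ is nondegenerate. Consequently,
$$s_\infty=\infty\quad\Longrightarrow\quad\mathbb P(Z_a<0)>0. \tag{13}$$

*Step 2: remove the truncation.* Let $F$ be the event that none of the $n$ correct weights exceeds $1+s$ and none of the $n-k$ rival weights is below $1-s$. Since $Q_\star(|h-1|>s)\le\delta/n$, a union bound gives $\mathbb P(F)\ge1-3\kappa\delta$.

On $F$, the correct total minus the rival total is at most $k+g_a+sZ_a(k)$. Both $F$ and the event that this expression is negative are decreasing in the correct weights and increasing in the rival weights. Harris's inequality gives
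$$\beta_a(k)\ge(1-3\kappa\delta)\,\mathbb P\big(sZ_a(k)<-k-g_a\big). \tag{14}$$
The multiplicative form of this bound matters, because the coefficients $\rho^{-k}$ are unbounded.

*Step 3: exclude extreme gaps.* Suppose $g_a<-r_N/2$ along a subsequence, and take $k=\lfloor r_N/4\rfloor$. The probability in (14) stays bounded away from zero. This follows from tightness if $s_\infty<\infty$, and from (13) otherwise. Since $D_N=o(r_N)$, we have $\varepsilon_a\rho^{-k}/\Gamma_N\to\infty$. This contradicts the finiteness of the lower limit.

Rivals with $g_a>r_N/2$ contribute $o(\Gamma_N)$ to (11). Along a subsequence, the set $J_1=\{a\in J_0:|g_a|\le r_N/2\}$ is therefore fixed and nonempty, with
$$\sum_{a\in J_1}\varepsilon_a\rho^{g_a}\ge(1-o(1))\Gamma_N. \tag{15}$$

*Step 4: sum over leads.* Fix $a\in J_1$, and assume $g_a-\lfloor g_a\rfloor\to\phi$. Substitute $k=j-\lfloor g_a\rfloor$. Every fixed integer $j$ is eventually in the allowed range. Fatou's lemma and the portmanteau theorem give
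$$\liminf\ \rho^{-g_a}\sum_{|k|\le r_N}\rho^{-k}\,\mathbb P\big(sZ_a(k)<-k-g_a\big)\ \ge\ \sum_{j\in\mathbb Z}\rho^{-(j+\phi)}\,\mathbb P\Big(Z_a<-\frac{j+\phi}{s_\infty}\Big). \tag{16}$$
If $s_\infty=\infty$, the right side diverges by (13). With (14) and (15), this again contradicts finiteness. So $s_\infty<\infty$.

For every real $x$, the largest $j+\phi$ strictly below $-x$ is at least $-x-1$. Therefore
$$\sum_j\rho^{-(j+\phi)}\mathbf 1\{j+\phi<-x\}\ge\frac{\rho^{x+1}}{1-\rho}.$$
Put $x=s_\infty Z_a$ and take expectations. Since $\mathbb EZ_a=0$, Jensen's inequality bounds the right side of (16) below by $\rho/(1-\rho)$.

Combining (14)–(16) gives $\liminf T_N/\Gamma_N\ge(1-3\kappa\delta)\rho$. Let $\delta\downarrow0$. □

### A.4 The exact limit and sharpness

**Proof of Proposition 2.** Let $U$ be the infimum in (6). Nonresonance excludes $Q_a=Q_\star$. Any bonus can thus be perturbed to have no integer gap, and a small perturbation cannot lower a ceiling. Proposition 1 gives the upper bound.

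Averaging over $b$ and $-b$, for a small bonus with nonzero gaps, shows that $U\le(1+\rho)|J|/2$. By (1), constant weights therefore satisfy the lower bound.

For nonconstant weights we use (12). Given $h_N$ and $n\sim\nu N$, rescale and write
$$h_N=1+t_Nb_N/n,\qquad t_N>0,\qquad\|b_N\|_\infty=1,\qquad\int b_N\,dQ_\star=0 .$$
Along a subsequence, $b_N$ tends to a nonconstant $b$, and $t_N\to t\in[0,\infty]$. At a fixed lead $k$, the law of large numbers shows that the correct total minus the rival total is
$$k+t_N\big(g_a(b)+o_{\mathbb P}(1)\big).$$

If $t=\infty$, the interior assumption supplies a rival with $g_a(b)<0$. Then $\beta_a(k)\to1$ for every fixed $k$, and $T_N/\varepsilon_a\to\infty$.

If $0<t<\infty$, then $\beta_a(k)\to1$ whenever $k<-tg_a(b)$. If $t=0$, the same holds with $t$ replaced by a sufficiently small positive number. In both cases, writing $\varepsilon$ for the common value of the $\varepsilon_a$,
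$$\liminf T_N/\varepsilon\ge\sum_{a\in J}\rho^{\lfloor tg_a(b)\rfloor+1}.$$
By nonresonance, a small perturbation of $tb$ raises all its integer gaps. The perturbed gaps have ceilings $\lfloor tg_a(b)\rfloor+1$, so the right side is at least $U$. Equations (12) and (1) finish the proof. □

**Genericity.** Suppose there are $d+1$ score values. For almost every choice of laws, any $d$ or fewer of the differences $Q_\star-Q_a$ are independent, and the relation among any $d+1$ of them has rationally independent coefficients. Indeed, failure confines one difference to a countable union of proper subspaces determined by the others. If $d+1$ gaps are integers, the relation forces them all to vanish, so the bonus is constant. Such laws are therefore nonresonant.

**Sharpness in Theorem 1.** Both examples have two score values, with every wrong answer leading and $q/p=\rho^2$.

For the upper constant, take two distinct rival laws with representing mixture $(1-\alpha,\alpha)$, where $\alpha$ is irrational. Proposition 2 applies. Every bonus has a nonpositive gap, so $U\ge1$. Hence $\lim e_{\rm opt}/\Gamma_N\ge e^{-H}$, which tends to one as $\alpha\downarrow0$.

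For the lower constant, give $|J|-1$ rivals one law and the last rival another. Let $Q_\star$ be the average over all rivals, so $e^H=|J|$. A small bonus has positive gaps against the first group. By (10),
$$\limsup\frac{e_{\rm opt}}{\Gamma_N}\le\frac{\rho(|J|-1)+1}{|J|},$$
which tends to $\rho$ as $|J|\to\infty$. □

### A.5 Proof of Theorem 2

**Part 1.** Fix $a\in J$. Exchanging the labels $a$ and $a^\star$ preserves $E_a$. Because $Q_a=Q_\star$, the likelihood ratio between a pool and its exchanged version is $(p/q)^{L_a}$.

Every weighted vote commutes with the exchange, so it errs on at least one pool of each pair. Hence, for every $h$,
$$\mathbb P(\text{error},E_a)\ge\mathbb P(L_a<0,E_a)+\tfrac12\mathbb P(L_a=0,E_a)\sim\tfrac{1+\rho}2\varepsilon_a .$$
Sum over $a\in J$ and use (1).

**Part 2.** Put $\Delta_a=Q_\star-Q_a$. We first show that if $\Delta_a=-\Delta_{a'}\ne0$, then some bonus has different variances under $Q_a$ and $Q_{a'}$.

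For a measurable set $S$,
$$\operatorname{Var}_{Q_{a'}}\mathbf 1_S-\operatorname{Var}_{Q_a}\mathbf 1_S=2\Delta_a(S)\big(1-2Q_\star(S)\big).$$
Suppose this always vanishes, and choose $S$ with $\Delta_a(S)\ne0$. Then $Q_\star(S)=1/2$. In any partition of $S$ into two measurable parts, one part has nonzero $\Delta_a$-measure, so it also has $Q_\star$-mass $1/2$. Thus $S$ is an atom of $Q_\star$, and the same argument applies to its complement. Each atom of a Borel probability measure on $[0,1]$ is concentrated at a point. So $Q_\star$ is a fair coin, contrary to assumption.

Finitely many nonzero linear and quadratic forms on a real vector space are simultaneously nonzero somewhere. We can therefore choose a bonus $b$ such that, for all $a,a'\in J$:

- $g_a\ne0$ unless $\Delta_a=0$;
- for each sign, $g_a\ne\pm g_{a'}$ unless $\Delta_a=\pm\Delta_{a'}$;
- $\operatorname{Var}_{Q_a}b\ne\operatorname{Var}_{Q_{a'}}b$ whenever $\Delta_a=-\Delta_{a'}\ne0$.

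Scale it so that $\max_a|g_a|=1$. By Proposition 1, it suffices to make $\sum_af_a$ smaller than the baseline $(1+\rho)|J|/2$.

Under $b/2$, positive, negative and zero gaps contribute $\rho$, $1$ and $(1+\rho)/2$, respectively. If the numbers of positive and negative gaps differ, one of $\pm b/2$ beats the baseline. Assume from now on that these numbers agree, so both choices equal the baseline.

Suppose only one of $\pm1$ occurs as a gap of $b$. Choose the sign of $b$ so that it is $+1$, and use $tb$ with $t$ slightly above one. The rivals with that gap now contribute $\rho^2$ in place of $\rho$. No other contribution changes, so the baseline is beaten.

Suppose finally that both occur, for $n_+$ and $n_-$ rivals. By the choice of $b$, each group has a single score law, and the two laws are mirror images about $Q_\star$. Their parameters $\sigma_+$ and $\sigma_-$ in Proposition 1 therefore differ. Negating $b$ exchanges the groups, so we may assume $\sigma_+>\sigma_-$.

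Use $b$ with $\gamma_N=-z$, for a fixed $z>0$. Then $\sum_af_a$ minus the baseline equals
$$(1-\rho)\Big[n_-\,\rho^{-1}\,\Phi(-z/\sigma_-)-n_+\,\rho\,\Phi(-z/\sigma_+)\Big].$$
Since $\Phi(-z/\sigma_-)/\Phi(-z/\sigma_+)\to0$ as $z\to\infty$, this is negative for large $z$.

**Part 3.** Both leading rivals are supported on the two points of $Q_\star$. Let $b$ take the values $+1$ and $-1$ there. On these points, any weight at budget $N$ is proportional to $1+t_Nb/(\nu N)$ for some real $t_N$. The lower bound $\sum_{a\in J}\mathbb P(B_a\cap E_a)$ on its error depends on no other values of the weight.

Pass to a subsequence with $t_N\to t\in[-\infty,\infty]$. If $|t|=\infty$, one rival has $t_Ng_a(b)\to-\infty$, and the error ratio diverges as in Section A.4.

If $t=0$, we may assume that $t_N$ has constant sign or is always zero. For large $N$, the events $B_a$ coincide with those obtained from a fixed small value of $t_N$ with that sign.

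Otherwise, write $t_N=t(1+\gamma_N/\sqrt N)$ and pass to a subsequence on which $\gamma_N$ converges in $[-\infty,\infty]$.

Thus (10) applies whenever $t$ is finite. The two gaps are $x$ and $-x$ for some $x\ge0$. The two parameters $\sigma_a$ agree, because mirror-image laws about a fair coin give $b$ the same variance. There are three cases:

- If $x=0$, the two contributions sum to $1+\rho$.
- If $j<x<j+1$ for an integer $j\ge0$, they sum to $\rho^{j+1}+\rho^{-j}\ge1+\rho$.
- If $x=j\ge1$ is an integer, the two normal probabilities sum to one. The total is then a convex combination of $\rho^j+\rho^{1-j}$ and $\rho^{j+1}+\rho^{-j}$, so it is again at least $1+\rho$.

By (1), $\liminf R_N\ge1$. Since $R_N\le1$, we conclude that $R_N\to1$. □
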